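# ON THE WORST-CASE RISK OF A DENSE MINIMIZER OF EMPIRICAL RISK IN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f\in\mathcal F$ is estimated from a sample with density $Af$ by minimizing the empirical $L_2$-risk over the whole class $\mathcal F$. Let $Q=(A^{-1})^*$, and let $Q\mathcal F$ be uniformly bounded. If $Q$ preserves positivity on a lattice of functions, we show that the risk obeys the bracketing bound of the direct problem, whatever the degree of ill-posedness. This removes the local finite-dimensionality assumption of Podlewski and Szkutnik, and gives the rate $1/n$ when that assumption is kept. For general $Q$, we determine, up to constants, the worst-case risk over all models with prescribed ill-posedness and prescribed bracketing entropy of $Q\mathcal F$. The entropy integral may diverge, and no estimator has a worst-case risk of smaller order over this family of models. Deconvolution and tomography over sufficiently smooth classes are covered.

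**Keywords:** inverse problem, empirical risk minimization, bracketing entropy, minimax risk.

**Mathematics Subject Classification:** 62G07, 62G20.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent observations with density $Af$ on a measure space $(\mathcal Y,\mu)$. The linear operator $A$ is known, and $f$ is an unknown element of a class $\mathcal F\subset L_2(\mathbb R^d)$. With $Q=(A^{-1})^*$, the empirical risk is

$$\gamma_n(g)=-\frac2n\sum_{i=1}^n(Qg)(Y_i)+\|g\|_2^2 .$$

A *dense minimizer* is a measurable estimator $\hat f\in\mathcal F$ such that $\gamma_n(\hat f)\le\inf_{\mathcal F}\gamma_n+\epsilon_n$, for a given $\epsilon_n\ge0$.

Klemelä and Mammen [6, Theorem 4] stated that its mean integrated squared error is $O(\psi_n^2+\epsilon_n)$ if $\psi_n^2\ge c'n^{-1/2}G(\psi_n)$ and $n\psi_n^{2+2a}\to\infty$. Here

$$G(r)=c\int_0^r u^{-a}\sqrt{\log\#\mathcal F_u}\,du, \tag{1.1}$$

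$\mathcal F_u$ is a $u$-bracketing of $\mathcal F$, and $cu^{-a}$, with $0\le a<1$, is the norm of $Q$ on differences of bracket ends. Podlewski and Szkutnik [14] found a gap in the proof. Their Theorem 2.1 recovers the bound under eight assumptions, the last of which is a new and restrictive condition of local finite-dimensionality. Both theorems require a finite $G$, a uniform bound on $Q$ applied to the bracket ends, and that $Q$ preserve positivity. The last requirement fails already for Laplace deconvolution, where $Qg=g-g''$.

We obtain two improvements. First, boundedness and positivity are enough, provided that the domain of $Q$ is a lattice, as is the domain $L_2$ used in [6, 14]. Together they make the ill-posedness disappear from the bound. Under the assumptions of [6], $\psi_n^2$ can be replaced by $\psi_n^{2+a}$. Under those of [14], it can be replaced by $1/n$, which is of smaller order than every $\psi_n^2$ admissible there.

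Second, we drop positivity and put the brackets on $Q\mathcal F$, still assumed bounded. Given arbitrary monotone sequences that bound the ill-posedness and the entropy, we give a formula for the worst-case risk that is exact up to constants for every $n$. The lower bound applies to all estimators. Thus the dense minimizer is rate-minimax over this family of models, even if the entropy integral diverges. The least favourable model depends on $n$, and optimality in each individual model is not claimed.

For direct problems, the basic reference is Birgé and Massart [1]. They obtained rates for minimum contrast estimators on both sides of the threshold at which the entropy integral diverges, and showed that these estimators may be suboptimal beyond it. Later bounds for regression include [5, 7, 8]; they involve no operator. For indirect data, the estimators in [4, 10] are regularized by a sieve or by smoothing the contrast. Our tools are classical: chaining with adaptive truncation [13, 16], Schur's test and Assouad's method [15]. To our knowledge, the disappearance of the operator under positivity and the exact worst-case formula are new.

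Section 2 contains the theorems and their proofs. It also shows that positivity cannot simply be omitted when only $\mathcal F$ is bracketed. Section 3 treats deconvolution and tomography.

## 2. RESULTS

We begin with the conventions. Write $P_f$ for the law of $Y_1$, $\|\cdot\|_f$ for the norm of $L_2(P_f)$, $P_n$ for the empirical measure, and $\nu_n=P_n-P_f$. The operator $Q$ is defined on a linear space $\mathcal D\supset\mathcal F$ of square integrable functions. The only link between $Q$ and $A$ that we use is

$$P_f(Qg)=\langle f,g\rangle,\qquad f\in\mathcal F,\ g\in\mathcal D. \tag{2.1}$$

Since $\gamma_n$ evaluates $Qg$ at points, functions are taken to be defined everywhere, and inequalities between them are pointwise.

A bracket $[g^L,g^U]$ is the set of functions lying between $g^L$ and $g^U$. Its size is the norm of $g^U-g^L$. A $\delta$-bracketing of a subset of $\mathcal F$ is a covering by brackets of $L_2$-size at most $\delta$ with ends in $\mathcal D$. Let $N(\delta)$ be the least cardinality of a $\delta$-bracketing of $\mathcal F$, and put

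$$\delta_j=\inf\{\delta>0:\log N(\delta)\le 2^j\},\qquad t_j=\sqrt{2^j/n},\qquad K=\lceil\log_2n\rceil .$$

The maximal risk of $\hat f$ is denoted by $\mathcal R_n=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2$.

**Theorem 2.1.** *Assume that:*

1. *$\mathcal D$ is closed under pointwise maxima of pairs, and $g\ge0$ implies $Qg\ge0$ for $g\in\mathcal D$.*
2. *$\sup_{g\in\mathcal F}\|Qg\|_\infty\le B$ for some $B>0$.*

*Then the following statements hold, with an absolute constant $C$.*

*(a) For every $n$,*
$$\mathcal R_n\le C\min_{l\ge0}\Big\{B\,\frac{2^l}{n}+\sqrt B\sum_{l\le j\le K}\delta_jt_j\Big\}+2\epsilon_n .$$

*(b) Suppose that $N(r)<\infty$, and that the part of $\mathcal F$ in any closed ball of radius $\delta<r$ has a $\delta$-bracketing with at most $D$ elements. Then*
$$\mathcal R_n\le \frac{CB\log(eDN(r))}{n}+2\epsilon_n .$$

*(c) If $G$ is given by (1.1), and $\psi_n>0$ is a bounded sequence with $\psi_n^2\ge c'n^{-1/2}G(\psi_n)$ for some $c'>0$, then $\mathcal R_n=O(\psi_n^{2+a}+n^{-1}+\epsilon_n)$.*

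With $\mathcal D=L_2$, the hypotheses follow from assumptions 2 and 6 of [14, Theorem 2.1]. The local condition in (b) is assumption 8 of that theorem. A positive operator defined on all of $L_2$ is bounded, so $a>0$ requires a smaller domain, such as a weighted $L_2$-space. This is our reason for allowing a general lattice. If $\log N(\delta)=O(\delta^{-b})$ with $0<b<2$, part (a) gives the rate $n^{-2/(2+b)}$. The rate stated in [6] is $n^{-2/(2+2a+b)}$, and it requires $2a+b<2$.

For the second theorem, fix any sequences

$$\varrho_0=0,\quad 1\le\varrho_1\le\varrho_2\le\cdots,\qquad 1=e_0\ge e_1\ge\cdots\ge0,$$

and define

$$\Psi_n=\min_{0\le l\le K}\Big\{\varrho_l^2\,\frac{2^l}{n}+\sum_{j=l}^Ke_j\sqrt{\frac{2^j}{n}}\Big\}. \tag{2.2}$$

Note that $\Psi_n\ge1/n$.

**Theorem 2.2.** *Let $\mathcal M_B$ be the family of models $(A,\mathcal F)$ such that, for all $f,g\in\mathcal F$ and $j\ge0$:*

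1. *$\|Q(g-f)\|_\infty\le B$.*
2. *$\|Q(g-f)\|_f\le B(\varrho_j\|g-f\|_2+e_j)$.*
3. *$Q\mathcal F$ is covered by at most $\exp(2^j)$ brackets of $L_2(P_f)$-size at most $Be_j$.*

*Then, for every $n$, the following statements hold.*

*(a) In every model of $\mathcal M_B$, $\mathcal R_n\le C_B\Psi_n+2\epsilon_n$, where $C_B$ depends only on $B$.*

*(b) There is a model in $\mathcal M_2$ in which every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_2^2\ge\Psi_n/500 .$$

*(c) There is a model in $\mathcal M_2$ with $\|A\|\le1$ in which every dense minimizer with $\epsilon_n\le\Psi_n/200$ satisfies $\mathcal R_n\ge c_0\Psi_n$, for an absolute constant $c_0>0$. If $\varrho_j=1$ for all $j\ge1$, then $A$ is the identity in this model.*

*The models in (b) and (c) depend on $n$. In both, $A$ is a bounded invertible operator on $L_2(\mathbb R^2)$, and all $g\in\mathcal F$ and all $Ag$ are probability densities bounded by $3/2$.*

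By (a) and (b), the supremum over $\mathcal M_2$ of the minimax risk and that of the risk of the dense minimizer are both of order $\Psi_n$, provided that $\epsilon_n=O(\Psi_n)$. The last sentence of (c) shows that Theorem 2.1(a) is also sharp in the worst case, for every nonincreasing bound $e_j$ on $\delta_j$ with $e_0=1$.

In the terms of [6, 14], $\varrho_j$ plays the role of the norm of $Q$ on a $\delta_j$-bracketing, and $e_j$ that of $\varrho_j\delta_j$. The polynomial case considered in [6] corresponds to $\varrho_j=2^{ja/b}$ for $j\ge1$ and $e_j=2^{-j(1-a)/b}$, with $0\le a<1$ and $b>0$. Formula (2.2) then gives

$$\Psi_n\asymp\begin{cases}n^{-2/(2+2a+b)},&2a+b<2,\\ n^{-1/2}\log n,&2a+b=2,\\ n^{-(1-a)/b},&2a+b>2.\end{cases} \tag{2.3}$$

The upper bounds rest on two lemmas. The first is a form of Schur's test for positive operators, with the true function $f$ as the test function.

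**Lemma 2.3.** *Under the assumptions of Theorem 2.1, $\|Qh\|_f^2\le B\|h\|_2^2$ for all $f\in\mathcal F$ and $h\in\mathcal D$.*

*Proof.* Enumerate the rationals as $c_1=0,c_2,\dots$, and put

$$u_M=\max_{i\le M}\,(2c_ih-c_i^2f)\in\mathcal D .$$

Since $2c_ihf-c_i^2f^2\le h^2$ for every $i$, we have $u_Mf\le h^2$. Hence $P_f(Qu_M)\le\|h\|_2^2$, by (2.1). Positivity gives

$$Qu_M\ge\max_{i\le M}\,(2c_iQh-c_i^2Qf)\ge\max_{i\le M}\,(2c_iQh-c_i^2B).$$

The last expression is nonnegative and increases to $(Qh)^2/B$. Monotone convergence completes the proof. □

The second lemma uses Ossiander's chaining ([13]; see also [16, Sections 2.5.2 and 3.4]), together with a negative quadratic offset as in [9]. Each chain starts from a net whose cardinality is paid for in the exponent of Bernstein's inequality. No bracketing number is therefore left as a factor in front of a tail bound. Such a factor was the source of the gap described in [14].

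**Lemma 2.4.** *Fix $f\in\mathcal F$, numbers $\psi>0$, $m\ge1$ and $\tau,\sigma,s_0,\dots,s_L\ge0$, where $2^Lm\ge n$. Suppose that, for every $x\ge1$, the class*

$$\mathcal G_x=\{Q(g-f):g\in\mathcal F,\ \|g-f\|_2\le x\psi\}$$

*has the following properties:*

1. *Its elements satisfy $\|h\|_\infty\le\tau$ and $\|h\|_f\le x\sigma$.*
2. *For $0\le k\le L$, it is covered by at most $\exp(2^km)$ brackets of $L_2(P_f)$-size at most $xs_k$.*

*Put $v_k=\sqrt{2^km/n}$. If*

$$R:=\sigma v_0+\tau v_0^2+\sum_{k=0}^Ls_kv_k\le\kappa\psi^2,$$

*then $\mathbb E\|\hat f-f\|_2^2\le C_\kappa\psi^2+2\epsilon_n$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* We may assume that all $s_k$ are positive. We first construct a random variable $Z\ge0$ such that

$$\sup_{h\in\mathcal G_1}\nu_n(h)\le29R+Z,\qquad \mathbb EZ\le27Re^{-m}. \tag{2.4}$$

Truncate the bracket ends at $\pm\tau$, and assign to each $h\in\mathcal G_1$ one bracket containing it at each level $k$. Call two functions $k$-equivalent if their brackets agree at levels $0,\dots,k$. There are at most $\exp(2^{k+1}m)$ equivalence classes.

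Let $\pi_kh$ be a fixed representative of the class of $h$. Let $\Delta_k$ be the pointwise minimum of the widths of the brackets of $h$ at levels $0,\dots,k$. At each point of $\mathcal Y$, let $T$ be the first $k<L$ with $\Delta_k>s_k/v_k$, and put $T=L$ if there is none. Then

$$h=\pi_0h+\sum_{k=1}^LE_k+\sum_{k=0}^L(h-\pi_kh)1_{\{T=k\}},\qquad E_k=(\pi_kh-\pi_{k-1}h)1_{\{T\ge k\}} .$$

The $k$th term of the last sum is bounded in absolute value by $D_k=\Delta_k1_{\{T=k\}}$. Moreover, $P_fD_k\le s_kv_k$. For $k<L$ this follows from $D_k\le\Delta_k^2v_k/s_k$, and for $k=L$ from $v_L\ge1$. Consequently,

$$\nu_n(h)\le\nu_n(\pi_0h)+\sum_{k=1}^L\nu_n(E_k)+\sum_{k=0}^L\nu_n(D_k)+2R. \tag{2.5}$$

The functions $E_k$ and $D_k$ depend on $h$ only through its $k$-equivalence class. For $k\ge1$, both are bounded in absolute value by $\Delta_{k-1}1_{\{T\ge k\}}$. Their supremum norms are thus at most $s_{k-1}/v_{k-1}$, and their $L_2(P_f)$-norms at most $s_{k-1}$.

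Bernstein's inequality [3, Theorem 2.10] gives, for bounded $u$ and $y>0$,

$$\mathbb P\big\{\nu_n(u)>\|u\|_f\sqrt{2y/n}+\|u\|_\infty y/n\big\}\le e^{-y}.$$

Consider at most $\exp(2^{k+1}m)$ functions $u$ with $\|u\|_fv_k+\|u\|_\infty v_k^2\le w$. Taking $y=3z2^km$ with $z\ge1$, we obtain $\mathbb P\{\max_u\nu_n(u)>3zw\}\le e^{-zm}$. Therefore

$$\mathbb E\big(\max_u\nu_n(u)-3w\big)_+\le3we^{-m}.$$

In (2.5) we can take $w=\sigma v_0+\tau v_0^2$ for $\pi_0h$, and $w=s_0v_0+2\tau v_0^2$ for $D_0$. For each of $E_k$ and $D_k$ with $k\ge1$, we can take $w=4s_{k-1}v_{k-1}$. These numbers add up to at most $9R$. Taking for $Z$ the sum of the positive parts proves (2.4).

Now apply the same argument to $\mathcal G_{2^i}$, $i\ge0$, with $\sigma,s_k,m$ replaced by $2^i\sigma,\,2^is_k,\,(i+1)m$. This gives variables $Z_i\ge0$ with

$$\sup_{h\in\mathcal G_{2^i}}\nu_n(h)\le29\cdot2^i(i+1)R+Z_i,\qquad \mathbb EZ_i\le27\cdot2^i(i+1)e^{-i-1}R .$$

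By (2.1), $\gamma_n(g)-\gamma_n(f)=\|g-f\|_2^2-2\nu_n(Q(g-f))$. Hence

$$\|\hat f-f\|_2^2\le2\nu_n(Q(\hat f-f))+\epsilon_n. \tag{2.6}$$

Let $i\ge0$ be the least integer with $\|\hat f-f\|_2\le2^i\psi$. Then $\|\hat f-f\|_2^2\ge(4^{i-1}-1)\psi^2$. Doubling (2.6) and subtracting $\|\hat f-f\|_2^2$ from both sides, we get

$$\|\hat f-f\|_2^2\le\psi^2\sup_{i\ge0}\big\{116\kappa\,2^i(i+1)-4^{i-1}+1\big\}+4\sum_{i\ge0}Z_i+2\epsilon_n .$$

The supremum is finite, and $\sum_i\mathbb EZ_i$ is at most an absolute multiple of $\kappa\psi^2$. □

*Proof of Theorem 2.1.* Fix $f\in\mathcal F$. By positivity and Lemma 2.3, the map $g\mapsto Q(g-f)$ takes a bracket of $L_2$-size $\delta$ into a bracket of $L_2(P_f)$-size at most $\sqrt B\delta$. Also, the first condition of Lemma 2.4 holds for every $\psi$, with $\tau=2B$ and $\sigma=\sqrt B\psi$.

(a) Fix $l$ for which the expression in braces is finite, and call its value $\psi^2$. If $l>K$, then $\psi^2\ge B$, while (2.6) gives $\|\hat f-f\|_2^2\le8B+\epsilon_n$. If $l\le K$, apply Lemma 2.4 with $m=2^l$, $L=K-l$ and $s_k$ slightly larger than $\sqrt B\delta_{l+k}$. Then $R\le5\psi^2$.

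(b) A bracket of size $\delta$ lies in the closed ball of radius $\delta/2$ about its midpoint. By induction, the part of $\mathcal F$ in a ball of radius $\delta<r$ has a $2^{-k}\delta$-bracketing with at most $D^{k+1}$ elements. For a ball of radius $\delta\ge r$, first cover $\mathcal F$ by $N(r)$ balls of radius $r/2$. In both cases,

$$N(r)D^{k+1}\le\exp(2^km),\qquad m=\log(eDN(r)),$$

brackets of size $2^{-k}\delta$ suffice. Apply Lemma 2.4 with $\psi^2=Bm/n$, $s_k=2^{-k}\sqrt B\psi$ and $L=K$. Then $R\le7\psi^2$.

(c) Since $N(u)\le\#\mathcal F_u$, we have

$$J_n:=\int_0^{\psi_n}\sqrt{\log N(u)}\,du\le c^{-1}\psi_n^aG(\psi_n)=O(\sqrt n\,\psi_n^{2+a}).$$

Let $l\ge0$ be the least integer with $2^l\ge\log N(\psi_n)$. As $\psi_n\sqrt{\log N(\psi_n)}\le J_n$, we get $2^l/n=O(\psi_n^{2+2a}+n^{-1})$. For $j\ge l$ we have $\delta_j\le\psi_n$, and $u<\delta_j$ implies $2^j<\log N(u)$. Thus

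$$\sum_{j\ge l}\delta_j2^{j/2}=\int_0^{\psi_n}\sum_{j\ge l:\ u<\delta_j}2^{j/2}\,du\le4J_n,$$

and the claim follows from (a). □

*Proof of Theorem 2.2.* (a) Let $l$ attain the minimum in (2.2). Apply Lemma 2.4 with

$$\psi^2=\Psi_n,\quad m=2^l,\quad L=K-l,\quad \tau=B,\quad\sigma=B(\varrho_l\psi+e_l),\quad s_k=Be_{l+k}.$$

We have $\varrho_lt_l\le\psi$, $e_lt_l\le\psi^2$ and $t_l^2\le\psi^2$. For $l=0$, the last inequality uses $e_0=1$. Hence $R\le4B\psi^2$.

*A common construction for (b) and (c).* Put $\alpha_j=e_j-e_{j+1}$ for $j<K$ and $\alpha_K=e_K$. Define

$$u_j=\min\{\alpha_j,\ \varrho_{j+1}^2t_j\},\qquad U=\sum_{j=0}^Ku_jt_j .$$

Then $\sum_{i=j}^Ku_i\le e_j$, $\sum_{j=0}^Kt_j<5$ and $U\le\sqrt2$. We claim that

$$U\ge\Psi_n/4. \tag{2.7}$$

Since $t_K\ge1$, we have $u_K=\alpha_K$. Let $l$ be the least index such that $u_j=\alpha_j$ for all $l\le j\le K$. Then

$$\sum_{j=l}^Ke_jt_j=\sum_{i=l}^K\alpha_i\sum_{j=l}^it_j\le4\sum_{i=l}^Ku_it_i .$$

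If $l\ge1$, then also $u_{l-1}t_{l-1}=\varrho_l^22^l/(2n)$. As $\varrho_0=0$, (2.7) follows in both cases.

Let $\mathcal Y=\mathbb R^2$ with Lebesgue measure. All functions below vanish outside the square $[0,1)^2$, whose indicator is $\mathbf 1$. Let $\mathcal I_j$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-j}$. Let $H_I$ be the Haar function of the first coordinate, equal to $1$ and $-1$ on the two halves of $I$. Let $w_0$ be the first Rademacher function of the second coordinate.

For $0\le j\le K$, choose $\kappa_j$ as follows:

- in (b), $\kappa_j=\sqrt{u_j/t_j}$ if $u_j>0$, and $\kappa_j=1$ otherwise;
- in (c), $\kappa_j=\varrho_{j+1}$.

In both cases $0<\kappa_j\le\varrho_{j+1}$ and $u_j\le\kappa_j^2t_j$. Let $AH_I=\kappa_j^{-1}H_I$ for $I\in\mathcal I_j$, $j\le K$, and let $A$ be the identity on the orthogonal complement of these functions. Then $Q=A^{-1}$. For signs $\xi_I=\pm1$, put

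$$g_\xi=\mathbf 1+\frac1{10}\sum_{j=0}^K\frac{u_j}{\kappa_j}\sum_{I\in\mathcal I_j}\xi_IH_I,\qquad f_*=\mathbf 1+\eta w_0,\qquad\eta=\frac{\sqrt U}{1000}.$$

In (b), $\mathcal F$ consists of all $g_\xi$. In (c), it also contains $f_*$.

We have $\sum_ju_j/\kappa_j^2<5$ and $\sum_ju_j/\kappa_j\le\sum_j\sqrt{u_jt_j}\le\sqrt5$. So all $g\in\mathcal F$ and all $Ag$ are densities with values in $[1/2,3/2]$ on the square.

The levels $i\ge j$ contribute at most $e_j/10$ to $Qg_\xi$ in supremum norm. Taking $j=0$ gives assumption 1, and also assumption 2 for $j=0$. For $j\ge1$, the remaining part of $Q(g-f)$ has $L_2(\mu)$-norm at most $\varrho_j\|g-f\|_2$. Since $Af\le3/2$, assumption 2 holds with $B=2$. Finally, fixing the signs at levels below $j$ and adding one bracket for $Qf_*$, we cover $Q\mathcal F$ by at most $2^{2^j-1}+1\le\exp(2^j)$ brackets of width at most $e_j/5$. Both models therefore belong to $\mathcal M_2$.

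(b) We use Assouad's argument. Let $u_j>0$ and $I\in\mathcal I_j$. If $\xi$ and $\xi'$ differ only at $I$, then $Ag_\xi-Ag_{\xi'}=\pm t_jH_I/5$. The $\chi^2$-divergence between these densities is at most $2/(25n)$. The two laws of the sample thus have Kullback–Leibler divergence at most $2/25$. By Pinsker's inequality, their total variation distance is at most $1/5$.

The coefficients of $g_\xi$ and $g_{\xi'}$ along the unit vector $2^{j/2}H_I$ are $\pm\theta_j$, where $\theta_j^2=2^{-j}u_jt_j/100$. Since $(z-\theta_j)^2+(z+\theta_j)^2\ge2\theta_j^2$, every estimator of this coefficient has mean squared error at least $\frac45\theta_j^2$ on average over $\xi$ and $\xi'$. Averaging over all signs and using Bessel's inequality, we obtain

$$\max_\xi\mathbb E\|\tilde f-g_\xi\|_2^2\ge\frac45\sum_{j:\,u_j>0}2^j\theta_j^2=\frac U{125}\ge\frac{\Psi_n}{500}.$$

(c) Here $\|A\|\le1$, and $A$ is the identity if $\varrho_j=1$ for all $j\ge1$. Let $f_*$ be the true function. The two coordinates of $Y_1$ are then independent, and the first is uniform. Put

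$$W_j=\sum_{I\in\mathcal I_j}|P_nH_I|,\qquad W=\sum_{j=0}^Ku_jW_j .$$

For $I\in\mathcal I_j$, the variable $X=nP_nH_I$ has $\mathbb EX^2=v:=n2^{-j}\ge1/2$ and $\mathbb EX^4\le v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/5}$, so $\mathbb EW_j\ge t_j/\sqrt5$. The Cauchy–Schwarz inequality gives $\mathbb EW_j^2\le t_j^2$. Hence $\mathbb EW\ge U/\sqrt5$ and $\mathbb EW^2\le U^2$. By the Paley–Zygmund inequality, $W\ge U/5$ with probability at least $1/20$.

On this event, choose $\xi_I$ to agree in sign with $P_nH_I$. Since $\|g_\xi\|_2^2\le1+U/100$,

$$\gamma_n(g_\xi)\le-1-\frac W5+\frac U{100}\le-1-\frac{3U}{100}.$$

The variable $P_nw_0$ is independent of $W$. It has mean $\eta$ and variance at most $1/n\le4U$. So $P_nw_0\le\eta+4\sqrt U$ with probability at least $3/4$, and then

$$\gamma_n(f_*)=-1-2\eta P_nw_0+\eta^2\ge-1-\eta^2-8\eta\sqrt U>-1-\frac U{100}.$$

Since $\epsilon_n\le\Psi_n/200\le U/50$, we have $\hat f\ne f_*$ with probability at least $3/80$. Every $g_\xi$ is at distance at least $\eta$ from $f_*$. Thus $\mathcal R_n\ge3\eta^2/80$, and (2.7) completes the proof. □

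The next proposition explains why the brackets in Theorem 2.2 are placed on $Q\mathcal F$. Without positivity, brackets of $\mathcal F$ and the norm of $Q$ do not even ensure consistency.

**Proposition 2.5.** *There is a model with $\|A\|\le2$, $\|Q\|\le2$, $\sup_{g\in\mathcal F}\|Ag\|_\infty\le3/2$, $\sup_{g\in\mathcal F}\|Qg\|_\infty\le5/2$ and $\log N(\delta)=O(\log^2(1/\delta))$, in which $\mathcal R_n\ge1/4$ for all $n$ and every dense minimizer with $\epsilon_n\le1$.*

*Proof.* We keep the notation $\mathbf 1$, $H_I$, $w_0$. Assign to the dyadic intervals $I$ distinct Rademacher functions $w_I\ne w_0$ of the second coordinate. Put $Sw_I=|I|^{-1/2}H_I$, and let $S$ vanish on the orthogonal complement of the $w_I$. Then $\|S\|=1$ and $S^2=0$. So $A=\mathrm{Id}-S^*$ is invertible, and $Q=\mathrm{Id}+S$.

For $k\ge1$, let $\mathcal C_k$ consist of the functions

$$g=\mathbf 1+2^{-k}\sum_{I\in\mathcal J}\xi_Iw_I,\qquad \mathcal J\subset\mathcal I_{2k},\quad\#\mathcal J\le k,\quad\xi_I=\pm1 .$$

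Let $\mathcal F$ consist of all the $\mathcal C_k$ and of $f=\mathbf 1+w_0/2$. Then $A$ fixes every element of $\mathcal F$, and $Qf=f$. For $g\in\mathcal C_k$,

$$|g-\mathbf 1|\le k2^{-k}\le\tfrac12,\qquad Qg=g+\sum_{I\in\mathcal J}\xi_IH_I .$$

One bracket of size $\delta$ covers all $\mathcal C_k$ with $2k2^{-k}\le\delta$, and $\log\#\mathcal C_k=O(k^2)$. This gives the entropy bound.

Let $f$ be the true function. Almost surely, the first coordinates of the observations are distinct. For all large $k$, there is then a $g\in\mathcal C_k$ with $Qg(Y_i)=g(Y_i)+1$ for every $i$. Letting $k\to\infty$ gives $\inf_{\mathcal F}\gamma_n\le-3$, whereas $\gamma_n(f)\ge-3+5/4$. Hence $\hat f\ne f$, and so $\|\hat f-f\|_2\ge1/2$. □

## 3. OPERATORS AND FUNCTIONAL SPACES MEETING THE ASSUMPTIONS

Theorem 2.2 applies to the two operators that motivated [6]. Let $X$ have density $f$. Write $\mathsf Fg(\omega)=\int e^{i\langle\omega,x\rangle}g(x)\,dx$, and let $H^s$ denote the $L_2$-Sobolev space of order $s$.

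**Proposition 3.1.** *Let $\mathcal F$ be any set of probability densities that are supported in the unit ball and form a bounded subset of $H^s(\mathbb R^d)$. Consider either of the following models.*

1. *Deconvolution: $Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a density $p$ with $|\mathsf Fp(\omega)|\ge c(1+|\omega|)^{-q}$ for some $c,q>0$. Moreover, $\varepsilon$ has a finite moment of some order greater than $2(s-q)$.*
2. *Tomography: $Y=(\Theta,\langle X,\Theta\rangle)$, where $\Theta$ is independent of $X$ and uniform on $\mathbb S^{d-1}$, $d\ge2$. In this case put $q=(d-1)/2$.*

*If $s>q+d/2$, then $\mathcal R_n=O(n^{-2s/(2s+2q+d)}+\epsilon_n)$.*

*Proof.* Let $\mathcal D$ consist of the elements of $H^s$ supported in the unit ball. Since $s>d/2$, the densities $Af$ are uniformly bounded in both models. We first check (2.1) and the inequalities

$$\|Qh\|_{L_2(\mu)}\le C\|h\|_{H^q},\qquad\|Qh\|_{H^{s-q}}\le C\|h\|_{H^s},\qquad h\in\mathcal D. \tag{3.1}$$

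In deconvolution, $\mathsf F(Qh)=\mathsf Fh/\overline{\mathsf Fp}$, and all three statements follow from Plancherel's theorem.

In tomography, take $\mathcal Y=\mathbb S^{d-1}\times[-1,1]$, with $\mu$ the product of the uniform distribution and Lebesgue measure. The operator is (cf. [11, Chapter II])

$$Qh(\theta,u)=\frac{|\mathbb S^{d-1}|}{2(2\pi)^d}\int_{\mathbb R}\mathsf Fh(\rho\theta)\,|\rho|^{d-1}e^{-i\rho u}\,d\rho .$$

The Fourier transform of $Af(\theta,\cdot)$ is $\rho\mapsto\mathsf Ff(\rho\theta)$. Plancherel's theorem in $u$ and polar coordinates now give (2.1) and the first inequality in (3.1).

Let $\chi$ be a smooth compactly supported function equal to $1$ on the unit ball. In local coordinates, a derivative of $Q(\chi h)$ of order at most $k$ is a combination, with smooth coefficients, of integrals of the same form. In these integrals $\mathsf Fh(\rho\theta)$ is replaced by $\rho^{k'}\mathsf F(x^\beta\chi h)(\rho\theta)$, where $|\beta|\le k'\le k$. Thus $h\mapsto Q(\chi h)$ is bounded from $H^{k+q}(\mathbb R^d)$ to $H^k(\mathbb S^{d-1}\times\mathbb R)$ for each integer $k\ge0$. Interpolation gives the second inequality in (3.1).

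We now verify the assumptions of Theorem 2.2 with $\varrho_j=2^{jq/d}$ for $j\ge1$ and $e_j=2^{-j(s-q)/d}$. Put $t=s-q>d/2$. Assumption 1 follows from (3.1) and Sobolev embedding, and it implies assumption 2 for $j=0$. For $j\ge1$, splitting the Fourier integral at $|\omega|=2^{j/d}$ gives

$$\|h\|_{H^q}\le C(\varrho_j\|h\|_2+e_j\|h\|_{H^s}),$$

which yields assumption 2.

By the theorem of Birman and Solomjak [2], a bounded subset of $H^t$ on a $d$-dimensional cube can be covered by at most $\exp(C\delta^{-d/t})$ supremum-norm balls of radius $\delta$, for every $\delta>0$. In tomography, $\mathcal Y$ is covered by finitely many charts, and assumption 3 follows.

In deconvolution, we patch coverings together as in [12]. Choose $\gamma>t$ with $\mathbb E|\varepsilon|^{2\gamma}<\infty$. On the cube $z+[0,1)^d$, $z\in\mathbb Z^d$, use the radius $\delta(1+|z|)^\gamma$. The logarithm of the number of resulting brackets is at most

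$$C\delta^{-d/t}\sum_z(1+|z|)^{-\gamma d/t}\le C'\delta^{-d/t}.$$

Their $L_2(P_f)$-sizes are $O(\delta)$, uniformly in $f$. So assumption 3 holds here as well.

The result is now the first line of (2.3), with $a=q/s$ and $b=d/s$. □

The exponent in Proposition 3.1 is the one that [6] obtains for $\delta$-net minimizers over Sobolev-type ellipsoids, so discretization is not needed to reach it when $s>q+d/2$. It can still help in a particular rough model. In the direct model of Theorem 2.2(c) with $e_j=2^{-j/b}$ and $b>2$, the dense minimizer has risk of order $n^{-1/b}$, whereas [6, Theorem 1] gives $n^{-2/(2+b)}$ for a $\delta$-net minimizer. Theorem 2.2(b) shows that no such gain is possible uniformly over $\mathcal M_2$. For some operator, which may amplify high frequencies, a class satisfying the same bounds forces the slower rate on every estimator.

## REFERENCES

[1] L. Birgé, P. Massart, *Rates of convergence for minimum contrast estimators*, Probab. Theory Relat. Fields **97** (1993), 113–150.

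[2] M.Sh. Birman, M.Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb. **2** (1967), 295–317.

[3] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] F. Comte, Y. Rozenholc, M.-L. Taupin, *Penalized contrast estimator for adaptive density deconvolution*, Canad. J. Statist. **34** (2006), 431–452.

[5] Y. Ding, R. Li, L. Xue, *New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression*, arXiv:2511.15841.

[6] J. Klemelä, E. Mammen, *Empirical risk minimization in inverse problems*, Ann. Statist. **38** (2010), 482–511; extended version, arXiv:0904.2977.

[7] A.K. Kuchibhotla, R.K. Patra, *On least squares estimation under heteroscedastic and heavy-tailed errors*, Ann. Statist. **50** (2022), 277–302.

[8] G. Kur, A. Rakhlin, *On the minimal error of empirical risk minimization*, arXiv:2102.12066.

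[9] T. Liang, A. Rakhlin, K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, Proc. 28th Conference on Learning Theory (2015), 1260–1285.

[10] S. Loustau, *Inverse statistical learning*, Electron. J. Statist. **7** (2013), 2065–2097.

[11] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, Philadelphia, 2001.

[12] R. Nickl, B.M. Pötscher, *Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type*, J. Theoret. Probab. **20** (2007), 177–199.

[13] M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab. **15** (1987), 897–919.

[14] J. Podlewski, Z. Szkutnik, *On a dense minimizer of empirical risk in inverse problems*, Opuscula Math. **36** (2016), 671–679.

[15] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

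[16] A.W. van der Vaart, J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
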